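\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\blk}[1]{\big\langle #1\big\rangle_{\tau}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{The Unavoidable Part of Observational Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{regret} of an individual is the variance of their prediction when the training labels are redrawn. George, Needell and Ustun showed that it has order $1/n$ for well-specified logistic regression, and suggested abstention and data collection as safeguards. We ask how small the average regret can be, in the worst case over the true probabilities, for any procedure that must keep finitely many population averages below a tolerance. We prove a lower bound, given by an explicit formula, that holds at every sample size and even if individuals can be relabeled. For bounded requirements, finitely many outputs and large $n$, a deterministic procedure that sees one label per person attains the bound, up to an arbitrarily small slack in tolerance and regret. The same formula measures how much an online forecaster must randomize to meet the same requirements. We evaluate it exactly for decisions with and without abstention. For example, if abstaining costs $c\le 1/2$ errors, matching the best linear classifier forces worst-case regret $2c(1-c)/(2-c)^2$. We also give a two-group example in which accuracy and demographic parity together force nearly the largest possible regret on a small minority's predicted probabilities.
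\end{abstract}

\section{Introduction}

A model that is trained on binary outcomes sees one draw of each outcome. Another draw would have produced another model, and some people would have received other predictions. George, Needell and Ustun \cite{GNU} call this effect \emph{observational multiplicity}. They measure it by the variance of each person's prediction across draws, which they name \emph{regret} after the notion from online learning. They observe that some regret is unavoidable, prove that it has order $1/n$ for well-specified logistic regression under regularity conditions, and use it to decide when to abstain and whose label to collect.

This leaves open how much regret is unavoidable. The question needs a constraint, since a procedure that ignores the data has no regret. In applications the constraint comes from the task: the model may have to match a benchmark, be calibrated, or treat two groups alike, and it may have to end in a decision. A practitioner is free to meet these demands by any means, including ensembling, abstaining, and breaking ties differently for different people. We determine the least worst-case regret that such freedom can buy. Table~\ref{tab:summary} gives four instances. In three of them regret does not vanish, so the $1/n$ rate cannot be extended to those tasks by any method.

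\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Output & Requirement & Least regret\\
\midrule
Probability & Lipschitz tests that the truth passes & $0$\\
Probability & Score parity; match two fair logistic models & $(1-\alpha)^2/4$\\
Decision & Match the best linear classifier & $1/4$\\
Decision or abstention & The same, with abstention cost $c\le1/2$ & $2c(1-c)/(2-c)^2$\\
\bottomrule
\end{tabular}
\caption{Least average regret, in the worst case over all true probabilities, as $n\to\infty$ and then the tolerance tends to $0$. The number of tests in the first row and the dimension in the last two are fixed. The second row averages over a group of share $\alpha$ in the example of Section~\ref{sec:parity}.}
\label{tab:summary}
\end{table}

\paragraph{Contributions}
\begin{enumerate}[leftmargin=*]
\item For every finite list of tests on population averages, we give a formula that bounds the worst-case regret of every procedure from below. Additional labels do not weaken the bound.
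\item We show that the formula is sharp for bounded tests, finitely many outputs and large $n$. In the same regime it is the least variance with which an online forecaster can pass the tests against an adversary. This gives a quantitative form to the analogy with online learning in \cite{GNU}.
\item We compute the whole tradeoff between excess error and worst-case regret for decisions, with and without abstention. We also show that demographic parity can force constant regret on probability predictions.
\end{enumerate}

\paragraph{Related Work}
The measure in \cite{GNU} builds on predictive multiplicity \cite{Marx} and on regret under label noise \cite{Nagaraj}. Cavus \cite{Cavus} analyzes it for decision trees. Eaton et al.\ \cite{Eaton} bound the related disagreement between independently trained models for stacking, boosting, neural networks and trees under strongly convex losses. Abstention is proposed as a response to arbitrary decisions in \cite{Black,Cooper}, and Long et al.\ \cite{Long} show that fairness interventions can increase multiplicity. Our bounds concern all procedures at once.

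The closest lower bound is due to Hopkins, Impagliazzo and Ye \cite{HIY}. They use the Poincar\'e--Miranda theorem to show that approximately replicable binary classification requires shared randomness; see also \cite{CMY} for an earlier topological argument. The fact that yes/no decisions cannot always be made stable is therefore known, and our lower bound is a fixed-point argument of the same family. What we add is the exact value for general requirements, the procedure that attains it, and the results on abstention and parity.

The construction combines Blackwell's approachability strategy \cite{Blackwell}, exponential weights \cite{FS}, correlated sampling \cite{KT} and Maurey's sampling argument \cite{Pisier}. Giving each individual a separate seed is also an idea in \cite{HIY}, and changing a function on a few individuals at a time is the idea behind selection theorems for decomposable sets \cite{BC}. Work on derandomizing predictors \cite{Cotter,NR} removes the coins from a fitted model, whereas we must also control how the model varies with the labels. That online prediction can require randomization goes back to Cover \cite{Cover}. That continuous tests of calibration do not require it is known from \cite{VTS,KF}; see also \cite{FH}.

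\paragraph{Organization}
Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the general results. Section~\ref{sec:demos} treats decisions, abstention and parity. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

We fix $n$ individuals with distinct feature vectors. Their labels $y_i\in\{0,1\}$ are independent, with unknown means $p=(p_1,\dots,p_n)\in[0,1]^n$. A \emph{procedure} knows the features, observes the labels, and assigns an output $f_i\in V$ to each individual. Here $V$ is a compact subset of a Euclidean space with diameter at most $1$. We take $V=[0,1]$ for probabilities and $V=\{0,1\}$ for decisions.

We allow a procedure to use private randomness. We also allow it to request fresh independent labels of any individuals, adaptively, up to an arbitrary fixed budget. Our upper bounds use neither option.

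\subsection{Regret and Requirements}

For a distribution $\pi$ on $V$, let $\Var(\pi)=\frac12\E\|v-v'\|^2$, where $v,v'\sim\pi$ are independent. For $V\subset\R$ this is the usual variance. As in \cite{GNU}, the regret $R_i(p)$ of individual $i$ is the variance of the law of $f_i$ under $p$. The average regret is $R(p)=\frac1n\sum_iR_i(p)$.

A list of $k$ \emph{tests} is given by bounded Borel functions $a_i=(a_{i1},\dots,a_{ik}):V\times\{0,1\}\to\R^k$, one for each individual. We extend any function on $V\times\{0,1\}$ by averaging: $a_i(\pi,u)$ is the mean of $a_i(v,y)$ for independent $v\sim\pi$ and $y\sim\mathrm{Bern}(u)$.

\begin{definition}
A procedure is \emph{$t$-valid} if for every $p\in[0,1]^n$,
\[
\E_p\Big[\max_{j\le k}\ \avg a_{ij}(f_i,p_i)\Big]\le t .
\]
\end{definition}

The tests are scored against the true probabilities, so memorizing the labels does not in general pass them. The test $a_{ij}(v,y)=\varphi(v)(y-v)$ checks calibration. We speak of \emph{benchmark tests} when
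\begin{equation}\label{eq:benchmark}
a_{ij}(v,y)=\ell_i(v,y)-b_{ij}(y)\qquad\text{for all }i,j .
\end{equation}
If $\ell_i$ is a loss and $b_{ij}$ is the loss of the $j$th model in a class, then $t$-validity says that the expected excess risk is at most $t$.

\subsection{On Unavoidable Regret}

\begin{definition}
The \emph{unavoidable regret} at tolerance $t$ is
\begin{equation}\label{eq:rho}
\rho(t)=\sup_{w\in[0,\infty)^k}\ \avg\ \inf_{\pi}\ \max_{y\in\{0,1\}}\Big\{\Var(\pi)+\sum_{j=1}^kw_j\big(a_{ij}(\pi,y)-t\big)\Big\}\ \in[0,\infty],
\end{equation}
where $\pi$ ranges over distributions on $V$.
\end{definition}

Each term is the value of a one-round game. The tests have prices $w_j$, a player announces a lottery over outputs and pays for its variance, and an opponent then picks the label. No training data appear in the formula.

\section{Theoretical Results}\label{sec:results}

The first two results justify the name of $\rho$.

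\begin{theorem}\label{thm:lower}
For every $n$ and every $t$-valid procedure, there is $p\in[0,1]^n$ with $R(p)\ge\rho(t)$. In particular, no procedure is $t$-valid if $\rho(t)=\infty$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that $V$ has $q<\infty$ elements, the tests take values in $[-1,1]$, and $\rho(t)<\infty$. Let $\delta\in(0,1)$, and assume that either
\begin{enumerate}[label=(\roman*),nosep]
\item $n\ge(2k)^{C\delta^{-3}\log(2q)}$, or
\item the tests are benchmark tests and $n\ge\big(2\log(2kq)/\delta\big)^{C}$.
\end{enumerate}
Then there is a deterministic $(t+\delta)$-valid procedure that uses one label per individual and satisfies $R(p)\le\rho(t)+\delta$ for every $p\in[0,1]^n$.
\end{theorem}

\begin{remark}
Data collection cannot lower the limit.
\end{remark}

A central difficulty in \cite{GNU} is that each label is observed once. Theorem~\ref{thm:lower} allows any budget of repeated labels, while Theorem~\ref{thm:upper} uses none. In the regime of Theorem~\ref{thm:upper}, therefore, relabeling improves the best worst-case tradeoff by at most $\delta$ in tolerance and $\delta$ in regret. It can of course help at a particular $p$.

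We now turn to online learning. An \emph{online forecaster} visits the individuals in a fixed order of its choice. At individual $i$ it announces a distribution $\pi_i$ that depends on the earlier labels, and an adversary then chooses $y_i$. The forecaster is \emph{$t$-valid} if $\max_j\frac1n\sum_ia_{ij}(\pi_i,y_i)\le t$ for all label sequences. Its \emph{randomization} is the maximum of $\frac1n\sum_i\Var(\pi_i)$ over label sequences.

\begin{corollary}\label{cor:online}
Every $t$-valid online forecaster has randomization at least $\rho(t)$. Under the hypotheses of Theorem~\ref{thm:upper} with condition (i), some $(t+\delta)$-valid online forecaster has randomization at most $\rho(t)+\delta$.
\end{corollary}

Thus the variance that an online forecaster must inject on purpose reappears in supervised learning as observational multiplicity. The next result shows that the usual demands on a probabilistic classifier force no such variance.

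\begin{corollary}\label{cor:truth}
Let $V=[0,1]$ and $L\ge1$. Suppose that each $a_{ij}$ takes values in $[-1,1]$, is $L$-Lipschitz in $v$, and satisfies $a_{ij}(u,u)\le0$ for all $u\in[0,1]$. If $\delta\in(0,1)$ and condition (i) holds with $q=\lceil L/\delta\rceil+1$, then some deterministic $2\delta$-valid procedure has $R(p)\le\delta$ for every $p$.
\end{corollary}

The hypothesis $a_{ij}(u,u)\le0$ says that reporting the true probability passes the test. It holds for the excess squared loss over any fixed model and for Lipschitz calibration tests on any subgroup.

\section{Demonstrations}\label{sec:demos}

\subsection{Decisions and Abstention}

Let $\mathcal H\subseteq\{0,1\}^n$ be a class of classifiers that contains both constants. A wrong decision costs $1$ and a correct one costs $0$. We use the benchmark tests for $\mathcal H$, so that an $\epsilon$-valid procedure has expected cost within $\epsilon$ of the best classifier in $\mathcal H$.

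To model abstention we add an output $\bot$ with fixed cost $c$, following Chow \cite{Chow}. We place $0,1,\bot$ at mutual distance $1$. With or without $\bot$, the quantity $2R(p)$ is then the expected fraction of people who are treated differently in two independent runs. Receiving a decision in one run and an abstention in the other counts as different treatment.

\begin{proposition}\label{prop:decisions}
For $V=\{0,1\}$ and $0\le\epsilon\le1/2$,
\begin{equation}\label{eq:binary}
\rho(\epsilon)=\frac{1-2\epsilon}{4}.
\end{equation}
For $V=\{0,1,\bot\}$, $0<c\le1/2$ and $0\le\epsilon\le c/2$,
\begin{equation}\label{eq:abstain}
\rho(\epsilon)=\max_{\frac c2\le m\le\frac{c}{2-c}}\ m(1-m)\Big(1-\frac{\epsilon}{c-m}\Big).
\end{equation}
In the second case, $\rho(0)=2c(1-c)/(2-c)^2$.
\end{proposition}

Neither value depends on $n$ or on $\mathcal H$. Linear classifiers with an intercept in $\R^d$ give $k\le(n+1)^{d+1}$, so condition (ii) of Theorem~\ref{thm:upper} holds once $n$ exceeds a polynomial in $d/\delta$. Both curves are then attained up to $\delta$.

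\paragraph{Example}
Suppose that referring a loan application to a human costs a quarter of an error, so that $\rho(0)=6/49$. Consider any pipeline whose excess cost over the better of ``approve everyone'' and ``deny everyone'' tends to zero uniformly in $p$. For each $n$ there is a $p$ under which two runs treat at least $12/49-o(1)$, or about $24\%$, of the applicants differently on average. This covers pipelines that abstain on the basis of estimated regret. Without abstention the figure is $50\%$.

\begin{remark}\label{rem:box}
Slight misspecification is enough.
\end{remark}

Let $0<\kappa\le1/2$. Suppose that a yes/no procedure has expected excess error at most $\epsilon$ whenever every $p_i$ is within $\kappa$ of $1/2$, the value given by the logistic model with parameter $0$. We show in Section~\ref{sec:demoproofs} that $R(p)\ge\frac14(1-\epsilon/\kappa)$ for some such $p$.

\subsection{Probabilities under Demographic Parity}\label{sec:parity}

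An example in \cite{GNU} places two groups in orthogonal subspaces, where the regret of each group is inversely proportional to its size. We show that a parity requirement changes this behavior.

Let groups $A$ and $B$ have population shares $\alpha\in(0,1)$ and $\beta=1-\alpha$. Each individual has a sign $\sigma_i\in\{-1,1\}$, and the signs sum to zero within each group. The first two features are $(\sigma_i,0)$ in $A$ and $(0,\sigma_i)$ in $B$, and further features distinguish the individuals. Define
\[
g_i^{\pm}=\tfrac12\pm\tfrac\beta2\sigma_i\quad(i\in A),\qquad g_i^{\pm}=\tfrac12+\tfrac\beta2\sigma_i\quad(i\in B).
\]
Both are logistic models in the first two features, and both give the two groups the same distribution of scores. For $f\in[0,1]^n$, let $\mathcal L_p(f)=\frac1n\sum_i\big[(f_i-p_i)^2+p_i(1-p_i)\big]$ be the squared-loss risk. Let $W(f)$ be the $1$-Wasserstein distance between the empirical distributions of the scores in $A$ and in $B$.

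\begin{proposition}\label{prop:parity}
Let $\epsilon\ge0$. Suppose that a procedure with $V=[0,1]$ satisfies, for every $p$,
\[
\E_pW(f)\le\epsilon\qquad\text{and}\qquad\E_p\mathcal L_p(f)\le\min\{\mathcal L_p(g^+),\mathcal L_p(g^-)\}+\epsilon .
\]
Then for some $p$,
\[
\frac1{|A|}\sum_{i\in A}R_i(p)\ \ge\ \frac{(1-\alpha)^2}{4}-\sqrt{2\epsilon}-\frac\epsilon\alpha .
\]
If $\epsilon\ge n^{-1/2}$, some procedure meets both requirements and has $R_i(p)\le(1-\alpha)^2/4$ for all $i$ and $p$.
\end{proposition}

No variable in $[0,1]$ has variance above $1/4$. For a small minority and a small enough tolerance, the predicted probabilities are thus nearly as arbitrary as possible. Neither requirement has this effect alone. A constant prediction has parity and no regret. For accuracy alone, keep $g^+$ on $B$ and predict $\frac12+\hat\theta\sigma_i$ on $A$, where $\hat\theta$ is the mean of $\sigma_i(y_i-\frac12)$ over $A$. This least squares fit has regret at most $1/(4|A|)$ and expected excess risk at most $1/(4n)$.

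\section{Analysis of Unavoidable Regret}\label{sec:analysis}

\subsection{Preliminaries}

\subsubsection{Notation}
A \emph{profile} is a list $(\pi_1,\dots,\pi_n)$ of distributions on $V$. We identify an output with the point mass at it. For a probability vector $\lambda\in\R^k$, let
\[
h_i(\lambda,\pi)=\max_{y\in\{0,1\}}\lambda\cdot a_i(\pi,y).
\]
Writing $w=\mu\lambda$ in \eqref{eq:rho} gives
\begin{equation}\label{eq:rho2}
\rho(t)=\sup_{\lambda}\ \sup_{\mu\ge0}\ \avg\inf_\pi\big\{\Var(\pi)+\mu\,(h_i(\lambda,\pi)-t)\big\}.
\end{equation}
For $z\in\R^k$, let $\Phi(z)=\log\sum_je^{z_j}$ and $\lambda(z)_j=e^{z_j-\Phi(z)}$. We use Hoeffding's inequality in this form: an average of $n$ independent variables in $[-b,b]$ differs from its mean by more than $\gamma$ with probability at most $2e^{-n\gamma^2/(2b^2)}$. We also use Hoeffding's lemma, $\log\E e^{\theta X}\le\theta\,\E X+\theta^2b^2/2$ for $|X|\le b$.

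\subsubsection{Proof sketch}
The true probabilities are fixed before training, so they cannot respond to the model. They do determine the law of each output, however, and at a suitable fixed point each $p_i$ is the worst response to that law. There the procedure faces the opponent in \eqref{eq:rho}, which gives the lower bound.

For the upper bound, we split the population into blocks and run an online forecaster across them. Optimal lotteries can jump when the prices change, so we arrange that a small change of prices affects few individuals. Two typical draws of the labels then lead to almost the same lotteries. Finally we resolve the lotteries using one of several tables that are fixed in advance. The tables have nearly orthogonal errors, so no label vector can spoil them all.

\subsection{Initial lemmas}

\begin{lemma}\label{lem:fixed}
Fix a procedure, nonempty closed intervals $I_i\subseteq[0,1]$, and bounded Borel functions $\psi_i:V\times\{0,1\}\to\R$. There is $p\in\prod_iI_i$ such that the laws $\pi_i$ of $f_i$ under $p$ satisfy
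\[
\psi_i(\pi_i,p_i)=\max_{u\in I_i}\psi_i(\pi_i,u)\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
The procedure reads a bounded number of labels. Given its private randomness, each possible transcript has a probability that is a product of factors $p_i$ and $1-p_i$. Hence the mean of any bounded Borel function of the output is a polynomial in $p$. In particular, $d_i(p)=\E_p[\psi_i(f_i,1)-\psi_i(f_i,0)]$ is continuous.

By Brouwer's theorem, the map that sends $p$ to the point of $\prod_iI_i$ nearest to $p+d(p)$ has a fixed point. At this point, $p_i=\max I_i$ if $d_i(p)>0$, and $p_i=\min I_i$ if $d_i(p)<0$. The function $u\mapsto\psi_i(\pi_i,u)$ is affine with slope $d_i(p)$, so $p_i$ maximizes it on $I_i$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $V$ be finite and $\rho(t)<\infty$. For every probability vector $\lambda$ there is a random profile $(\Pi_1,\dots,\Pi_n)$, taking finitely many values, with
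\[
\E\,\avg h_i(\lambda,\Pi_i)\le t\qquad\text{and}\qquad\E\,\avg\Var(\Pi_i)\le\rho(t).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C\subset\R^2$ be the convex hull of the points $\frac1n\sum_i\big(h_i(\lambda,\pi_i),\Var(\pi_i)\big)$ over all profiles. It is compact. Suppose that it misses $(-\infty,t]\times(-\infty,\rho(t)]$. Strict separation gives $\mu,\nu\ge0$ such that $\mu(x_1-t)+\nu(x_2-\rho(t))$ has a positive minimum over $x\in\mathcal C$. This remains true if we increase $\nu$ slightly, so we may assume $\nu>0$. The pair $(\lambda,\mu/\nu)$ then gives a value larger than $\rho(t)$ in \eqref{eq:rho2}, which is a contradiction.
\end{proof}

The next lemma is a standard form of correlated sampling.

\begin{lemma}\label{lem:race}
Let $E_1,\dots,E_k$ be independent standard exponential variables, and let $j(z)=\argmin_je^{-z_j}E_j$. Then $j(z)$ has law $\lambda(z)$, and $\Pr(j(z)\ne j(z'))\le2\|z-z'\|_\infty$. Consequently $\|\lambda(z)-\lambda(z')\|_1\le4\|z-z'\|_\infty$.
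\end{lemma}

\begin{proof}
Among independent exponential variables, each is the smallest with probability proportional to its rate. This gives the law of $j(z)$. Let $u=\|z-z'\|_\infty$. If $e^{2u-z_j}E_j<e^{-z_l}E_l$ for all $l\ne j$, then $j(z)=j(z')=j$. These events are disjoint for different $j$, and their total probability is
\[
\sum_j\frac{e^{z_j-2u}}{e^{z_j-2u}+\sum_{l\ne j}e^{z_l}}\ \ge\ e^{-2u}\ \ge\ 1-2u .
\]
The last claim is the coupling inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $w\in[0,\infty)^k$. Apply Lemma~\ref{lem:fixed} with $I_i=[0,1]$ and $\psi_i=\sum_jw_j(a_{ij}-t)$. At the resulting $p$,
\[
\avg\max_y\big\{\Var(\pi_i)+\psi_i(\pi_i,y)\big\}
=R(p)+\sum_jw_j\Big(\E_p\avg a_{ij}(f_i,p_i)-t\Big)\le R(p),
\]
where the inequality is $t$-validity. The left side is at least the value of \eqref{eq:rho} at $w$, so $\sup_pR(p)\ge\rho(t)$. The supremum is attained because $R$ is a polynomial. \qed

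\subsection{Tables of outputs}

In this subsection and the next we assume the hypotheses of Theorem~\ref{thm:upper} and write $\rho=\rho(t)$. Lemma~\ref{lem:dual} implies that $t\ge-1$. Set
\[
\eta=\frac\delta{10},\quad T=\Big\lceil\frac{\log(2k)}{\eta^2}\Big\rceil,\quad M=\eta T,\quad s=\Big\lceil\frac{2\log(2q)}{\eta^2}\Big\rceil,\quad N=\Big\lceil\frac{64}{\eta^2}\Big\rceil,\quad\gamma=\frac{\eta^2}{10sK},
\]
where $K=e^{4sM}$ in case (i) and $K=M$ in case (ii). Then $M\ge3$, $(\log k)/M\le\eta$ and $\gamma\le\eta^2/10$.

The state of the procedure will lie in
\[
\mathcal K=M\cdot\conv\big(\{0\}\cup\{a_i(v,y):i\le n,\ v\in V,\ y\in\{0,1\}\}\big)\subset\R^k .
\]
This polytope has at most $2nq+1$ generators, and each of its points is the mean of a random generator. By Hoeffding's inequality, an average of $\lceil2M^2\gamma^{-2}\log(4k)\rceil$ independent copies is within $\gamma$ of that mean in every coordinate with probability at least $1/2$. Let $Z$ be the set of all averages of this many generators. For each $z\in\mathcal K$ we can then fix $[z]\in Z$ with $\|z-[z]\|_\infty\le\gamma$, and
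\[
\log|Z|\le\lceil2M^2\gamma^{-2}\log(4k)\rceil\log(2nq+1).
\]

Our only use of the lower bound on $n$ is the inequality
\begin{equation}\label{eq:size}
n\ge C_0\,T^2\gamma^{-2}\log\big(2TNk|Z|/\eta\big),
\end{equation}
with $C_0$ a large absolute constant. To check it, note that the right side is at most $\big(2K\log(2kq)/\delta\big)^{O(1)}\log(3n)$. In case (i) we have $\log K=O(\delta^{-3}\log(2q)\log(2k))$, and in case (ii) we have $K=O(\delta^{-1}\log(2k))$. So \eqref{eq:size} holds in both cases if $C$ is large enough.

Given a partition of the individuals into blocks $S_1,\dots,S_T$, we write
\[
\blk{\xi_i}=\frac Tn\sum_{i\in S_\tau}\xi_i,\qquad\text{so that}\qquad\frac1T\sum_{\tau=1}^T\blk{\xi_i}=\avg\xi_i .
\]

\begin{lemma}\label{lem:tables}
There are a partition $S_1,\dots,S_T$, distributions $\pi_i^z$, and outputs $v_i^{z,r}\in V$, for $i\le n$, $z\in Z$ and $r\le N$, such that the following hold for all $\tau\le T$, $z,z'\in Z$ and $r,r'\le N$.
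\begin{enumerate}[label=(\alph*)]
\item $\blk{1}\le2$.
\item $\blk{h_i(\lambda(z),\pi_i^z)}\le t+\eta+\gamma$ and $\blk{\Var(\pi_i^z)}\le\rho+\gamma$.
\item $\blk{D_i(z,z')}\le2s\|z-z'\|_\infty+\gamma$. Here $D_i(z,z')$ is $1$ if the tuple $(\pi_i^z,v_i^{z,1},\dots,v_i^{z,N})$ differs from the corresponding tuple for $z'$, and $0$ otherwise.
\item $\blk{\|v_i^{z,r}-v_i^{z,r'}\|^2}\le2\rho+\gamma$.
\item For every $y\in\{0,1\}^n$ there is $r_*=r_*(\tau,z,y)\le N$ with
\[
\max_j\blk{a_{ij}(v_i^{z,r_*},y_i)-a_{ij}(\pi_i^z,y_i)}\le\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We make a random choice and show that it works with positive probability. For $J\in\{1,\dots,k\}^s$, let $\nu_J$ be the empirical distribution of the entries of $J$. Let $\Pi^J$ be the random profile that Lemma~\ref{lem:dual} gives for $\nu_J$. Independently for each individual $i$, draw the following three independent items.
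\begin{itemize}[nosep]
\item A uniformly random block.
\item For every $J$, a copy $\pi_i^J$ of $\Pi_i^J$ and, given this copy, independent draws $v_i^{J,1},\dots,v_i^{J,N}$ from it.
\item A list $J_i(\cdot)$ of $s$ independent copies of the random map $j(\cdot)$ of Lemma~\ref{lem:race}.
\end{itemize}
Set $\pi_i^z=\pi_i^{J_i(z)}$ and $v_i^{z,r}=v_i^{J_i(z),r}$.

We first compute means. The law of $J_i(z)$ is $\lambda(z)^{\otimes s}$ for every $i$. For any $J$ and $\pi$,
\[
h_i(\lambda(z),\pi)\le h_i(\nu_J,\pi)+\max_{v,y}\,(\lambda(z)-\nu_J)\cdot a_i(v,y).
\]
When $J\sim\lambda(z)^{\otimes s}$, the last term is a maximum of $2q$ centered averages, each of $s$ independent variables in $[-1,1]$. By Hoeffding's lemma its mean is at most $\sqrt{2\log(2q)/s}\le\eta$. Averaging the bounds of Lemma~\ref{lem:dual} over $J$ now gives
\[
\avg\E\,h_i(\lambda(z),\pi_i^z)\le t+\eta,\qquad\avg\E\Var(\pi_i^z)\le\rho .
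\]
Lemma~\ref{lem:race} gives $\E D_i(z,z')\le\Pr(J_i(z)\ne J_i(z'))\le2s\|z-z'\|_\infty$. Next, define $e_{ij}^{z,r}\in\R^2$ by
\[
e_{ij}^{z,r}=\big(a_{ij}(v_i^{z,r},y)-a_{ij}(\pi_i^z,y)\big)_{y=0,1},\qquad\text{so that }\|e_{ij}^{z,r}\|^2\le8 .
\]
For $r\ne r'$, the outputs $v_i^{z,r}$ and $v_i^{z,r'}$ are conditionally independent draws from $\pi_i^z$. Hence
\[
\E\|v_i^{z,r}-v_i^{z,r'}\|^2=2\,\E\Var(\pi_i^z),\qquad\E\big[e_{ij}^{z,r}\cdot e_{ij'}^{z,r'}\big]=0 .
\]

Consider the block averages in (a)--(d), together with $\blk{e_{ij}^{z,r}\cdot e_{ij'}^{z,r'}}$. There are at most $6TN^2k^2|Z|^2$ of them. Each has the form $\blk{\xi_i}$, is an average of $n$ independent variables in $[-8T,8T]$, and has mean $\frac1n\sum_i\E\xi_i$. By Hoeffding's inequality and \eqref{eq:size}, some outcome puts all of them within $\gamma$ of their means. Fix such an outcome. Then (a)--(d) hold, the case $r=r'$ of (d) being trivial, and
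\begin{equation}\label{eq:orth}
\blk{e_{ij}^{z,r}\cdot e_{ij'}^{z,r'}}\le\gamma\qquad\text{whenever }r\ne r' .
\end{equation}

Suppose that (e) fails for some $\tau,z,y$. Then for every $r$ there is a test $j_r$ such that the $y_i$-coordinates of the vectors $e_{ij_r}^{z,r}$ have block average greater than $\eta$. Sum over $r$, and use the Cauchy--Schwarz inequality, (a) and \eqref{eq:orth}:
\[
N^2\eta^2<\blk{1}\cdot\Big\langle\Big\|\sum_{r=1}^Ne_{ij_r}^{z,r}\Big\|^2\Big\rangle_\tau\le2\,(16N+N^2\gamma).
\]
This gives $\eta^2<32/N+2\gamma\le\eta^2/2+\eta^2/5$, which is false.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix the objects in Lemma~\ref{lem:tables} and an output $v_0\in V$. They depend on neither $p$ nor the labels.

\paragraph{Procedure}
Given $y$, set $z_1=0$ in case (i), and $z_1=\frac Mn\sum_ia_i(v_0,y_i)$ in case (ii). For $\tau=1,\dots,T$:
\begin{enumerate}[nosep]
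\item Let $r=r_*(\tau,[z_\tau],y)$, and output $f_i=v_i^{[z_\tau],r}$ for each $i\in S_\tau$.
\item Compute $g_\tau=\blk{a_i(\pi_i^{[z_\tau]},y_i)}\in\R^k$.
\item Set $z_{\tau+1}=z_\tau+\eta g_\tau$ in case (i), and $z_{\tau+1}=z_\tau$ in case (ii).
\end{enumerate}
Each $z_\tau$ is $M/n$ times a sum of at most $n$ vectors of the form $a_i(\pi,y_i)$. It therefore lies in $\mathcal K$, and $[z_\tau]$ is defined.

\paragraph{Validity}
By (a), $\|g_\tau\|_\infty\le2$. By Lemma~\ref{lem:race} and (b),
\begin{equation}\label{eq:safe}
\lambda(z_\tau)\cdot g_\tau\le\lambda([z_\tau])\cdot g_\tau+8\gamma\le t+\eta+9\gamma\le t+2\eta .
\end{equation}
Let $\bar g=\frac1T\sum_\tau g_\tau$. We claim that for every label vector,
\begin{equation}\label{eq:gbar}
\max_j\bar g_j\le t+5\eta .
\end{equation}
In case (i), Hoeffding's lemma and \eqref{eq:safe} give
\[
\Phi(z_{\tau+1})-\Phi(z_\tau)=\log\sum_j\lambda(z_\tau)_je^{\eta g_{\tau j}}\le\eta(t+2\eta)+2\eta^2 .
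\]
Since $z_{T+1}=M\bar g$, we obtain $M\max_j\bar g_j\le\Phi(z_{T+1})\le\log k+M(t+4\eta)$, as required.

In case (ii), $\Phi(z_1)-\lambda(z_1)\cdot z_1$ is the entropy of $\lambda(z_1)$, so $\max_jz_{1j}\le\lambda(z_1)\cdot z_1+\log k$. By \eqref{eq:benchmark}, all coordinates of $\bar g-z_1/M$ are equal. Therefore $\max_j\bar g_j\le\lambda(z_1)\cdot\bar g+(\log k)/M$, which is at most $t+3\eta$ by \eqref{eq:safe}. This proves \eqref{eq:gbar}.

Now fix $p$. Call $y$ \emph{typical} if
\[
\big\|\blk{a_i(\pi_i,y_i)-a_i(\pi_i,p_i)}\big\|_\infty\le\gamma
\]
for every $\tau$ and for each of the profiles $(\pi_i^z)_i$, $(v_i^{z,r})_i$ and $(v_0)_i$, with $z\in Z$ and $r\le N$. By Hoeffding's inequality and \eqref{eq:size}, $y$ is typical with probability at least $1-\eta$. For typical $y$, \eqref{eq:gbar} and (e) give
\[
\max_j\avg a_{ij}(f_i,p_i)\le t+5\eta+\eta+\gamma\le t+7\eta .
\]
For other $y$ the left side is at most $1\le t+2$. Its mean is thus at most $t+9\eta\le t+\delta$.

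\paragraph{Regret}
Run the procedure on two typical vectors $y$ and $y'$, and mark the second run with primes. Let
\[
u_\tau=\|z_\tau-z'_\tau\|_\infty+3\gamma,\qquad\Delta_\tau=\blk{D_i([z_\tau],[z'_\tau])}.
\]
We have $\|[z_\tau]-[z'_\tau]\|_\infty\le u_\tau-\gamma$. So (c) and $s\ge1$ give
\begin{equation}\label{eq:Delta}
\Delta_\tau+\gamma\le2su_\tau .
\end{equation}
In case (i), replacing the labels by $p$ changes each of $g_\tau$ and $g'_\tau$ by at most $\gamma$. After this replacement, only individuals with $D_i=1$ contribute to their difference. Hence $\|g_\tau-g'_\tau\|_\infty\le2\gamma+2\Delta_\tau\le4su_\tau$ and $u_{\tau+1}\le(1+4s\eta)u_\tau$. As $u_1=3\gamma$, we get $u_\tau\le3\gamma e^{4sM}=3\gamma K$. In case (ii), typicality for the profile $(v_0)_i$ gives $u_\tau\le2M\gamma+3\gamma\le3\gamma K$. In both cases, \eqref{eq:Delta} yields $\Delta_\tau\le6s\gamma K\le\eta$.

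Suppose that the two runs select tables $r$ and $r'$ in block $\tau$. An individual in this block with $D_i=0$ receives the outputs $v_i^{[z_\tau],r}$ and $v_i^{[z_\tau],r'}$. Every other individual has $\|f_i-f'_i\|\le1$. By (d),
\[
\blk{\|f_i-f'_i\|^2}\le2\rho+\gamma+\Delta_\tau\le2\rho+2\eta .
\]
Two independent label vectors are both typical with probability at least $1-2\eta$. Averaging over $\tau$, we conclude that
\[
R(p)=\frac12\,\E\,\avg\|f_i-f'_i\|^2\le\rho+\eta+\eta\le\rho+\delta .\tag*{\qed}
\]

\paragraph{Final remarks on Theorem~\ref{thm:upper}}
The choice of table may be very sensitive to the labels. By (d), this sensitivity costs only $\rho+\gamma$, and it does not accumulate because the state is updated with the lotteries and not with the selected outputs. We have not optimized the conditions on $n$, and we make no claim of computational efficiency.

\subsection{Proofs of Corollaries~\ref{cor:online} and~\ref{cor:truth}}

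\begin{proof}[Proof of Corollary~\ref{cor:online}]
Fix $w\in[0,\infty)^k$, and let the adversary choose $y_i$ to maximize $w\cdot a_i(\pi_i,y_i)$. For a $t$-valid forecaster, the value of \eqref{eq:rho} at $w$ is at most
\[
\avg\Var(\pi_i)+\sum_jw_j\Big(\avg a_{ij}(\pi_i,y_i)-t\Big)\le\avg\Var(\pi_i).
\]
This proves the first claim. For the second, visit $S_1,\dots,S_T$ in order and announce $\pi_i^{[z_\tau]}$ for $i\in S_\tau$. In case (i), $z_\tau$ depends only on earlier blocks. The claim follows from \eqref{eq:gbar} and Lemma~\ref{lem:tables}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:truth}]
We use the argument of defensive forecasting \cite{VTS}. Fix $\lambda$ and $i$. The function $d(v)=\lambda\cdot(a_i(v,1)-a_i(v,0))$ is continuous. Take $v=0$ if $d(0)\le0$. Otherwise take $v=1$ if $d(1)\ge0$, and otherwise let $v$ be a zero of $d$. In each case $h_i(\lambda,v)=\lambda\cdot a_i(v,v)\le0$.

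Now restrict the outputs to the equally spaced grid of $q$ points in $[0,1]$. The grid point nearest to $v$ has $h_i\le\delta$ and zero variance. By \eqref{eq:rho2}, $\rho(\delta)=0$ for the grid, and Theorem~\ref{thm:upper} applies with $t=\delta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:demos}}\label{sec:demoproofs}

\begin{proof}[Proof of Proposition~\ref{prop:decisions}]
Here $\lambda$ is a distribution on $\mathcal H$. The function $h=h_i(\lambda,\cdot)$ depends only on the probability $m$ that a classifier drawn from $\lambda$ assigns $1$ to individual $i$. Mixing the two constants gives every individual any prescribed $m$. By \eqref{eq:rho2}, to prove $\rho(\epsilon)=r$ it suffices to show two things.
\begin{itemize}[nosep]
\item \emph{Lower bound:} for some $m$ and some $\mu\ge0$, every $\pi$ satisfies $\Var(\pi)+\mu(h(\pi)-\epsilon)\ge r$.
\item \emph{Upper bound:} for every $m$, some random $\Pi$ has $\E h(\Pi)\le\epsilon$ and $\E\Var(\Pi)\le r$.
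\end{itemize}
By the symmetry between the labels we may assume $m\le1/2$.

\medskip\noindent\emph{Without abstention.}
Write $x=\pi(1)$, so that $h=|x-m|$ and $\Var(\pi)=x(1-x)$. For $m=1/2$ we have $\Var(\pi)=\frac14-h^2\ge\frac14-\frac h2$. This is the lower bound with $\mu=1/2$.

For the upper bound, take $x=0$ if $m\le\epsilon$. Otherwise take $x=0$ with probability $\epsilon/m$, and $x=m$ with the remaining probability. Then $\E h=\epsilon$ and $\E\Var=(m-\epsilon)(1-m)$. The last expression increases on $[0,1/2]$, so it is at most $(1-2\epsilon)/4$.

\medskip\noindent\emph{With abstention.}
Now $\Var(\pi)=\frac12\big(1-\sum_v\pi(v)^2\big)$ is concave, and
\[
h(\pi)=\max\big\{\pi(1)+c\,\pi(\bot)-m,\ \ \pi(0)+c\,\pi(\bot)-(1-m)\big\}.
\]
The line $2\pi(1)+\pi(\bot)=2m$ cuts the simplex into two polygons, and $h$ is affine on each. Their vertices are as follows.
\begin{center}
\begin{tabular}{lcc}
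\toprule
$\pi$ & $h(\pi)$ & $\Var(\pi)$\\
\midrule
always $0$ & $m$ & $0$\\
always $1$ & $1-m$ & $0$\\
always $\bot$ & $c-m$ & $0$\\
$P$: output $1$ with probability $m$, otherwise $0$ & $0$ & $m(1-m)$\\
$Q$: output $\bot$ with probability $2m$, otherwise $0$ & $-m(1-2c)$ & $2m(1-2m)$\\
\bottomrule
\end{tabular}
\end{center}
Let $m_0=c/2$ and $m_1=c/(2-c)$, and note that $m_1<c$ and $m_1\le1/3$. Let $F(m)$ be the function that is maximized in \eqref{eq:abstain}. For $m\in[m_0,m_1]$ we claim that
\begin{equation}\label{eq:support}
\Var(\pi)\ge m(1-m)\Big(1-\frac{h(\pi)}{c-m}\Big)\qquad\text{for all }\pi .
\end{equation}
By concavity it is enough to check the five vertices. At the first three, $h\ge c-m$ because $m\ge m_0$, so the right side is at most $0$. At $P$ there is equality. At $Q$ the right side equals $m(1-m)c(1-2m)/(c-m)$. The claim there reduces to $2(c-m)\ge c(1-m)$, which is $m\le m_1$. Thus \eqref{eq:support} holds. With $\mu=m(1-m)/(c-m)$ it gives $\rho(\epsilon)\ge F(m)$.

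For the upper bound, let $m\in[0,1/2]$. If $\min\{m,c-m\}\le\epsilon$, we use $0$ or $\bot$, which has variance $0\le F(m_0)$. Otherwise we choose at random between two rows of the table, with the weights that make $\E h=\epsilon$.
\begin{itemize}
\item If $m\le m_0$, choose between $0$ and $P$. Then $\E\Var=(m-\epsilon)(1-m)\le(m_0-\epsilon)(1-m_0)=F(m_0)$.
\item If $m_0\le m\le m_1$, choose between $\bot$ and $P$. Then $\E\Var=F(m)$.
\item If $m\ge m_1$, choose between $\bot$ and $Q$. The weight of $Q$ is $(c-m-\epsilon)/(c(1-2m))$, so $\E\Var=2m(c-m-\epsilon)/c$. This expression decreases for $m\ge m_0$. At $m_1$ it equals $F(m_1)$, because $2(c-m_1)=c(1-m_1)$.
\end{itemize}
This proves \eqref{eq:abstain}. For $\epsilon=0$ the maximum is $m_1(1-m_1)=2c(1-c)/(2-c)^2$.
\end{proof}

\begin{proof}[Proof of the claim after Remark~\ref{rem:box}]
Apply Lemma~\ref{lem:fixed} with $I_i=[\frac12-\kappa,\frac12+\kappa]$ and $\psi_i(v,y)=|v-y|-\frac12$. Write $x_i=\pi_i(1)$. Then $\psi_i(\pi_i,p_i)=2\kappa|x_i-\frac12|$. The better constant classifier has error at most $1/2$, so these numbers have average at most $\epsilon$. The claim follows from $x_i(1-x_i)\ge\frac14-\frac12|x_i-\frac12|$.
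\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Apply Lemma~\ref{lem:fixed} with $I_i=[0,1]$ and
\[
\psi_i(v,y)=(v-y)^2-\tfrac12(g_i^+-y)^2-\tfrac12(g_i^--y)^2 .
\]
At the resulting $p$, the accuracy requirement gives $\frac1n\sum_i\max_y\psi_i(\pi_i,y)\le\epsilon$. Let $U_i=f_i-\frac12$, and let $\varphi(u)=u^2-|u|$, which is $1$-Lipschitz on $[-\frac12,\frac12]$. Expanding the squares gives
\begin{align*}
\max_y\psi_i(\pi_i,y)&=\E U_i^2+|\E U_i|-\beta^2/4&&(i\in A),\\
\max_y\psi_i(\pi_i,y)&\ge\E\varphi(U_i)+\beta/2-\beta^2/4&&(i\in B),
\end{align*}
where the second line takes $y=(1+\sigma_i)/2$. By the parity requirement, the average of $\E\varphi(U_i)$ over $B$ is at least its average over $A$ minus $\epsilon$. Adding the two groups with weights $\alpha$ and $\beta$, we obtain
\begin{equation}\label{eq:parity}
\frac1{|A|}\sum_{i\in A}\Big[\E\big(|U_i|-\beta/2\big)^2+\alpha|\E U_i|\Big]\le(1+\beta)\epsilon\le2\epsilon .
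\end{equation}
Since $U_i^2\ge\beta^2/4+\beta(|U_i|-\beta/2)$, the Cauchy--Schwarz inequality and \eqref{eq:parity} show that the average of $\E U_i^2$ over $A$ is at least $\beta^2/4-\sqrt{2\epsilon}$. Since $(\E U_i)^2\le\frac12|\E U_i|$, the average of $(\E U_i)^2$ over $A$ is at most $\epsilon/\alpha$. Subtracting gives the lower bound.

For the last claim, output whichever of $g^+$ and $g^-$ has the smaller training loss. Parity is exact. Each prediction takes at most two values, at distance $\beta$, so its variance is at most $\beta^2/4$. The difference of the two training losses is $\frac\beta n\sum_{i\in A}\sigma_i(2y_i-1)$. It is an unbiased estimate of the difference of the risks and has variance at most $1/n$. The excess risk is at most the absolute error of this estimate, so its mean is at most $n^{-1/2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Regret has a part that better procedures and more labels can remove, and a part that is set by what we demand of the model. For finitely many bounded tests and finitely many outputs, the second part is given in large populations by \eqref{eq:rho}, and it coincides with the randomization needed online. It vanishes for Lipschitz tests that the true probabilities pass. It can be a positive constant once the output is a decision, even with abstention, or once accurate scores must also satisfy parity.

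These are worst-case statements, and the hard probabilities depend on the procedure. They are consistent with the $1/n$ rate in \cite{GNU} and with the gains reported there on particular datasets. It would be useful to find the corresponding formula when the true probabilities are known to be smooth in the features, and when the average regret is replaced by that of the worst-off individual.

\end{document}
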